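# A Short Proof of the Multiplier Recursion for Delay Minimal Energy Harvesting Broadcast

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider sum delay minimization in a two-user Gaussian broadcast channel with an energy harvesting transmitter. The battery is unlimited, the finitely many energy arrivals are known in advance, and all data is present at time zero. Fu, Arafa, Ulukus and Chen state that, given the optimal data multipliers and the mode of operation, each successive energy multiplier is the largest of a list of energy and data candidates. We give a short, self-contained proof. One inequality over power layers yields the optimal rates in all modes at once, and one comparison with the optimal policy yields the recursion. The proof also shows that, at the optimal data multipliers, neither the mode nor the data candidates are needed. When both users are served, the two original data equations do not define a candidate. We show that the formula holds whether these equations are discarded or corrected for the end of that mode.**

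## I. Introduction

We consider a transmitter that runs on harvested energy and must empty two data queues over a Gaussian broadcast channel with the least total delay. Completion time minimization with harvested energy is studied in [1] for one user and in [2] for the broadcast channel. Delay minimization is studied in [3] for one user and in [4] for two users; see also the journal treatment [5].

Reference [4] expresses the optimal policy through two data multipliers and a piecewise constant energy multiplier. Its main result, [4, Theorem 1], computes the values of the energy multiplier one after another. The derivation introduces two auxiliary multiplier functions, finds the total power by a case analysis, and treats the modes of operation separately. For the recursion itself, [4] gives no proof and points to the steps of [3, Lemmas 2 and 3].

In this paper, we prove the theorem in two steps. First, we write the Lagrangian as an integral over power layers, so that its optimizer can be read off (Lemma 1). Second, we freeze the energy multiplier at its current value. The resulting policy uses no more energy and sends no more data than the optimal one, and it meets one energy constraint exactly. This proves the recursion (Theorem 1), and the mode-by-mode statement of [4] follows by substitution (Corollary 1). We need no auxiliary multipliers, no preliminary bounds on the data multipliers, no induction, and no separate case in which a data candidate is the largest. We use no lemma from [3]–[5].

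Finally, we relate our argument to earlier ones. The layer representation is the marginal utility method of Tse [6], which we apply with time-dependent rewards. Recursions that take an extremum over future constraints are well known; see [1], and [7], [8] for finite-dimensional separable problems. The closest in form is [8, Algorithm 1]. Monotonicity in the multiplier is a standard tool there and is not our idea. Reference [7] builds the solution by induction, through three lemmas on the existence and ordering of the candidates, and then verifies the KKT conditions. Since the theorem of [4] starts from an optimal policy, we can instead use that policy's feasibility to bound all candidates at once. We were unable to consult the full texts of [3] and [5]. Our comparison is therefore with the derivations in [4] and [7], and our second step may overlap with the argument of [3].

## II. System Model

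Energy amounts $E_0,\dots,E_{M-1}>0$ arrive at times $0=t_0<\dots<t_{M-1}$. We set $t_M=\infty$ and $E_a(t_m)=\sum_{i<m}E_i$. User $j$ must receive $B_j>0$ units of data. The noise variances are $\sigma_1^2=1$ and $\sigma_2^2=\sigma^2>1$, and logarithms are natural. With superposition coding [9], the rate pair $r=(r_1,r_2)$ requires power

$$g(r)=e^{2(r_1+r_2)}+(\sigma^2-1)e^{2r_2}-\sigma^2. \tag{1}$$

The problem, over measurable rates $r_1,r_2\ge0$, is

$$\begin{aligned}
\min\quad&\int_0^\infty t\,\big(r_1(t)+r_2(t)\big)\,dt\\
\text{s.t.}\quad&\int_0^{t_m}g(r(t))\,dt\le E_a(t_m),\quad m=1,\dots,M\\
&\int_0^\infty r_j(t)\,dt=B_j,\quad j=1,2.
\end{aligned}\tag{2}$$

We attach the multiplier $\lambda_m/2$ to the $m$th energy constraint and $\nu_j$ to the $j$th data constraint. The factor $1/2$ gives the scaling used in the rate formulas of [4]. Define

$$\lambda(t)=\sum_{m:\,t_m>t}\lambda_m,\qquad J_t(r;x)=2(\nu_1-t)r_1+2(\nu_2-t)r_2-x\,g(r). \tag{3}$$

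Up to a constant, the Lagrangian is $-\frac12\int_0^\infty J_t(r(t);\lambda(t))\,dt$, so $\lambda(t)$ acts as the *price* of energy. Since $J_t$ is concave in $r$ for $x\ge0$, the KKT conditions for a feasible policy $r^*$ read:

- **(K1)** For almost every $t$, $r^*(t)$ maximizes $J_t(\,\cdot\,;\lambda(t))$ over $r\ge0$.
- **(K2)** Every $\lambda_m\ge0$, and $\lambda_m>0$ only if the $m$th energy constraint is tight.

As in [4, Theorem 1], we are given an optimal policy $r^*$ and its multipliers. For completeness, the Appendix shows that these exist whenever (2) is feasible. We write $E^*(t)$ and $B_j^*(t)$ for the energy spent and the data sent by time $t$.

By (3) and (K2), $\lambda(t)$ is a non-increasing step function that can drop only at arrival times. We denote its maximal intervals of constancy by $[s_k,s_{k+1})$, with $s_1=0$, and its values on them by $\lambda_k^c$.

## III. The Optimal Policy and Its Multipliers

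### A. Rates at a Given Price

Let $\lambda_{th}=(\nu_2-\nu_1)/(\sigma^2-1)$ and $\log^+y=\log\max\{y,1\}$.

**Lemma 1** *For $x>0$, the unique maximizer of $J_t(\,\cdot\,;x)$ over $r\ge0$ is $\rho=(\rho_1,\rho_2)$, where*

$$\rho_1(t,x)=\frac12\log^+\frac{\nu_1-t}{\max\{x,\lambda_{th}\}},\qquad
\rho_2(t,x)=\frac12\log^+\frac{\min\{\lambda_{th},(\nu_2-t)/\sigma^2\}}{x}. \tag{4}$$

*Its power is*

$$p(t,x)=\max\Big\{\frac{\nu_1-t}{x}-1,\ \frac{\nu_2-t}{x}-\sigma^2,\ 0\Big\}. \tag{5}$$

**Proof:** Put $a=e^{2r_1}-1$ and $P=g(r)$. The pairs $r\ge0$ correspond one-to-one to the pairs $0\le a\le P$, with

$$2r_1=\int_0^a\frac{dz}{1+z},\qquad 2r_2=\int_a^P\frac{dz}{\sigma^2+z}.$$

Call $u_j(z)=(\nu_j-t)/(\sigma_j^2+z)$ the bid of user $j$ for the power layer $z\ge0$. Then

$$J_t(r;x)=\int_0^a(u_1-x)\,dz+\int_a^P(u_2-x)\,dz\le\int_0^\infty\max\{u_1-x,\,u_2-x,\,0\}\,dz. \tag{6}$$

Now $u_2$ is a weighted average of $u_1$ and $\lambda_{th}$:

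$$u_2=\frac{(1+z)\,u_1+(\sigma^2-1)\,\lambda_{th}}{\sigma^2+z}.$$

Hence user 1 beats both the other user and the price exactly on $Z_1=\{z:u_1>\max\{x,\lambda_{th}\}\}$, and user 2 does so exactly on $Z_2=\{z:x<u_2<\lambda_{th}\}$.

A positive bid strictly decreases to zero as $z$ grows. Thus $Z_1$ and $Z=\{z:\max\{u_1,u_2\}>x\}$ are bounded initial intervals of $[0,\infty)$, possibly empty. Also, the maximum in (6) is tied at only finitely many points, so $Z\setminus Z_1$ equals $Z_2$ up to such points. Equality therefore holds in (6) if and only if $a=|Z_1|$ and $P=|Z|$.

These two lengths give $\rho_1$ and $p$. Finally, $2\rho_2=\int_{Z_2}dz/(\sigma^2+z)$. If $Z_2$ is nonempty, this is the logarithm of the ratio of the values of $u_2$ at its two ends, namely $\min\{\lambda_{th},u_2(0)\}$ and $x$. Otherwise, both this integral and the expression in (4) are zero. ■

At price zero, $J_t$ is linear. It has no maximizer for $t<\nu_{\max}\triangleq\max\{\nu_1,\nu_2\}$, and its only maximizer is $r=0$ for $t>\nu_{\max}$. So $\lambda(t)=0$ is possible only for $t\ge\nu_{\max}$. There (4) and (5) vanish for every $x>0$, and we define them to be zero at $x=0$ too. After a change on a null set, (K1) becomes

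$$r^*(t)=\rho(t,\lambda(t)). \tag{7}$$

The next step uses the following property, which is visible in (4) and (5):

- **(M)** The rates and the power are non-increasing in $x$, and the power is strictly decreasing in $x$ wherever it is positive.

### B. Finding the Price

We define the *root* of an equation in $x$ as the infimum of its positive solutions, or zero if it has none. If the solution is unique, the root is that solution. If the equation does not involve $x$, the root is zero, which agrees with the convention of [4] for an unserved user.

Call a time $s$ *admissible* if $E^*(s)<E_a(t_m)$ for all $t_m>s$, that is, if the battery is not empty at $s$. Every arrival time is admissible because $E_i>0$. In particular, every $s_k$ is admissible.

**Theorem 1** *Let $r^*$ be feasible and satisfy (K1) and (K2), and let $s$ be admissible. Let $\bar\lambda_m$, for $t_m>s$, and $\tilde\lambda_j$, for $j=1,2$, be the roots of*

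$$E^*(s)+\int_s^{t_m}p(t,x)\,dt=E_a(t_m), \tag{8}$$

$$B_j^*(s)+\int_s^\infty\rho_j(t,x)\,dt=B_j, \tag{9}$$

*respectively. Then*

$$\lambda(s)=\max\Big\{\max_{m:\,t_m>s}\bar\lambda_m,\ \tilde\lambda_1,\ \tilde\lambda_2\Big\}=\max_{m:\,t_m>s}\bar\lambda_m. \tag{10}$$

*For $s=s_k$, this value is $\lambda_k^c$.*

**Proof:** Let $c=\lambda(s)$. If $c=0$, then $s\ge\nu_{\max}$, all integrands vanish, and all roots are zero. Assume $c>0$.

For $t\ge s$ we have $\lambda(t)\le c$, so (7) and (M) give

$$p(t,c)\le g(r^*(t)),\qquad \rho_j(t,c)\le r_j^*(t).$$

Since $r^*$ is feasible, at $x=c$ the left side of each equation in (8) and (9) is at most its right side. The left sides are non-increasing in $x$, so any equation with a solution above $c$ is also solved by $c$. Hence no root exceeds $c$.

Let $n$ be the first index with $t_n>s$ and $\lambda_n>0$. Then $\lambda(t)=c$ on $[s,t_n)$, and by (K2), $x=c$ solves (8) for $m=n$. The integral in this equation is positive because $s$ is admissible. By (M), it is strictly larger for every $x<c$. Hence $\bar\lambda_n=c$. ■

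### C. Modes of Operation

We now recover the statement in the form given in [4]. Let $t_{th}=\nu_1-\lambda_{th}=\nu_2-\sigma^2\lambda_{th}$. The second entry of (5) exceeds the first exactly when $x<\lambda_{th}$. Resolving the maxima and minima in (4) and (5) gives the following table, whose first three rows apply when $p>0$.

| Mode | Condition | Power | $r_1$ | $r_2$ |
|---|---|---|---|---|
| 1: strong user | $x\ge\lambda_{th}$ | $\frac{\nu_1-t}{x}-1$ | $\frac12\log\frac{\nu_1-t}{x}$ | $0$ |
| 2: both users | $x<\lambda_{th},\ t<t_{th}$ | $\frac{\nu_2-t}{x}-\sigma^2$ | $\frac12\log\frac{\nu_1-t}{\lambda_{th}}$ | $\frac12\log\frac{\lambda_{th}}{x}$ |
| 3: weak user | $x<\lambda_{th},\ t\ge t_{th}$ | $\frac{\nu_2-t}{x}-\sigma^2$ | $0$ | $\frac12\log\frac{\nu_2-t}{\sigma^2x}$ |
| 4: silence | $p=0$ | $0$ | $0$ | $0$ |

Reference [4] forms its candidates by using one row of this table in (8) and (9). In Mode 2, the resulting data equations are degenerate. The first does not involve $x$, and the second integrates a constant over an infinite interval. We cover this literal reading as well as its two natural corrections.

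**Corollary 1 ([4, Theorem 1])** *In the setting of Theorem 1, replace $p,\rho_1,\rho_2$ in (8) and (9) by the positive parts of the row for the mode in force at $s$, with $\log^+$ for the logarithms. Then (10) still holds. In Mode 2, it holds whether the expression for $r_2$ is used on all of $[s,\infty)$, is cut off at $t_{th}$, or is continued after $t_{th}$ by that of Mode 3.*

**Proof:** If $c=\lambda(s)>0$, then $\int_s^{t_n}p(t,c)\,dt>0$, and so $p(s,c)>0$ because $p$ is non-increasing in $t$. Thus Mode 4 is in force at $s$ exactly when $c=0$, and then all roots are zero.

For $c>0$, the proof of Theorem 1 uses the integrands only through (M) and their values at $x=c$. The positive parts of each row satisfy (M). At $x=c$, they agree with (4) and (5) for all $t\ge s$, except for $r_2$ in Mode 2 after $t_{th}$. If that expression is cut off or continued as stated, it satisfies (M) and is at most $\rho_2(t,c)$ at $x=c$, which is all the proof needs. If it is used on all of $[s,\infty)$, its integral is $0$ or $\infty$, whereas $0<B_2-B_2^*(s)<\infty$ because user 2 is being served at $s$. The equation then has no solution, so $\tilde\lambda_2=0$ and the maximum is unaffected. ■

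The bounds $\nu_1<\nu_2<\sigma^2\nu_1$ of [4, Lemma 1] were not needed, but they follow from (4). Indeed, $B_2>0$ forces $\lambda_{th}>0$, and $B_1>0$ forces $\nu_1>\lambda_{th}$.

## IV. Recursive Solution

The roots in Theorem 1 also locate the end of the current interval.

**Corollary 2** *In the setting of Theorem 1 with $s=s_k$, if $\lambda_k^c>0$, then $s_{k+1}$ is the largest $t_m$ with $\bar\lambda_m=\lambda_k^c$. If $\lambda_k^c=0$, then $s_{k+1}=\infty$.*

**Proof:** The second claim holds because $\lambda(t)$ is non-negative and non-increasing. For the first, take $c$ and $n$ as in the proof of Theorem 1, so that $s_{k+1}=t_n$ and $\bar\lambda_n=c$. Suppose $\bar\lambda_m=c$ for some $m>n$. By continuity, $c$ solves (8) for $m$. Subtracting (8) for $n$ gives

$$\int_{t_n}^{t_m}p(t,c)\,dt=E_a(t_m)-E_a(t_n)>0.$$

Since $\lambda(t)<c$ on $[t_n,t_m)$, (M) shows that $r^*$ spends strictly more than this amount there. As $E^*(t_n)=E_a(t_n)$, it violates the $m$th energy constraint, a contradiction. ■

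Thus the optimal $(\nu_1,\nu_2)$ determines the policy in at most $M$ rounds. Starting from $s_1=0$, each round finds $\lambda_k^c$ from (8) and (10), finds $s_{k+1}$ from Corollary 2, and updates $E^*$ using (7). As in [4], finding $(\nu_1,\nu_2)$ is a separate task.

## V. Numerical Example

Let $\sigma^2=2$, and let energies $1$ and $9$ arrive at times $0$ and $6$. Take $B_1=9\log\frac32-3$ and $B_2=5\log2-2$. We run the recursion with $(\nu_1,\nu_2)=(12,16)$, for which $\lambda_{th}=4$ and $t_{th}=8$.

At $s_1=0$, the roots of (8) are $\bar\lambda_1=8$ and $\bar\lambda_2=(21-\sqrt{185})/2\approx3.70$. Hence $\lambda_1^c=8$ and $s_2=6$. At $s_2$, equation (8) becomes $(10-2x)^2/(2x)=9$ with $x<4$, so $\lambda_2^c=2$.

The policy is in Mode 1 on $[0,4)$, silent on $[4,6)$, in Mode 2 on $[6,8)$, and in Mode 3 on $[8,12)$. Integrating (4) gives exactly $B_1$ and $B_2$. The policy is thus feasible and satisfies (K1) and (K2), so it is optimal by convexity. The mode changes at $t=8$ while the price stays at $2$, and (8) and (9) handle this change without special treatment.

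## VI. Conclusion

We proved the multiplier recursion of [4] for two-user sum delay minimization with known energy arrivals and all data present at the start. The proof consists of one inequality over power layers and one comparison with the optimal policy. It shows that, given the optimal data multipliers, the energy equations alone determine the energy multiplier in every mode.

## Appendix: Existence of the Optimal Policy and Multipliers

Assume that (2) is feasible. Since $g(r)>2r_1+2\sigma^2r_2$ for nonzero $r\ge0$, we have $E_a(t_M)>2B_1+2\sigma^2B_2$. Consider sending $(1+\epsilon)B_j$ to user $j$ at constant rate during $[t_{M-1},t_{M-1}+T]$. As $T\to\infty$, the energy used tends to $(1+\epsilon)(2B_1+2\sigma^2B_2)$. For small $\epsilon>0$ and large $T$, this policy has finite delay, over-delivers to both users, and satisfies every energy constraint strictly.

Now relax the data constraints to $\int r_j\ge B_j$. This does not change the optimal value, because scaling a rate down lowers both power and delay. The optimal value is therefore finite, and the relaxed problem is strictly feasible.

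Since $g(r)\ge2(r_1+r_2)^2$, a minimizing sequence for (2) is bounded in $L^2$. By weak compactness, Mazur's lemma and convexity, there is a minimizing sequence that converges in $L^2$ and almost everywhere. By Fatou's lemma, its limit $r^*$ satisfies the energy constraints and has delay at most the infimum. If $D$ bounds the delays along the sequence, then $\int_T^\infty r_j\le D/T$ uniformly, so the limit delivers exactly $B_j$. Hence $r^*$ is optimal.

We use the following multiplier theorem [10, Sec. 8.3]. Suppose a real convex function attains its minimum over a convex set $\Omega$ subject to finitely many real convex inequality constraints, and some point of $\Omega$ satisfies all of them strictly. Then there are non-negative multipliers for which the minimizer minimizes the Lagrangian over $\Omega$ and satisfies complementary slackness.

Apply this to the relaxed problem, with $\Omega$ the set of policies of finite energy, data and delay. Complementary slackness gives (K2). If (K1) failed on a set of positive measure, then by continuity of $J_t$, one fixed rational rate pair would do strictly better than $r^*(t)$ on a bounded set of positive measure. Using that pair there would lower the Lagrangian, a contradiction. ■
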